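# The Gap Between Privacy and Replicability in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In passive learning, differential privacy and replicability are equivalent up to a quadratic change in sample size. Hira, Kau and Sorrell left open whether a private *active* learner can likewise be made replicable without losing its label savings. We settle this question. A private active algorithm that requests $q$ binary labels can be converted into a $\rho$-replicable one that requests $\tilde O(2^q/\rho^2)$ labels, and this is optimal. Some tasks can be solved with pure differential privacy from $q$ labels, yet need $\Omega(2^q/\rho^2)$ labels replicably, however large an unlabeled pool is fixed in advance. We also give polynomial conversions in two settings: PAC learning with noise comparable to the target error, and algorithms whose label requests are themselves private.

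## 1 Introduction

Labels are often the expensive part of a dataset. An active learner draws a large pool of unlabeled points and pays for the labels of only a few. For some problems this reduces the number of labels exponentially (Cohn et al., 1994; Balcan et al., 2009). We study which of these savings survive when the learner must also be stable.

Two strong forms of stability have received particular attention. *Differential privacy* limits the influence of any single example on the output (Dwork et al., 2006). *Replicability* asks that two runs on independent data, sharing a random string, return the same output (Impagliazzo et al., 2022). Bun et al. (2023) showed that the two are equivalent for passive algorithms. In particular, a private algorithm with $n$ examples yields a replicable one with roughly $n^2$ examples.

Hira, Kau and Sorrell (2024) initiated the study of replicable active learning. They observed that the conversion from replicability to privacy carries over to this setting, while the known conversion from privacy to replicability does not. That conversion computes an output distribution which depends on every label in the pool. They left open whether another conversion could preserve the benefit of active queries.

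In this work, we determine the worst-case label cost of such a conversion. It is exponential.

### 1.1 Our Results

Suppose that a task can be solved privately with $q$ labels. The table gives the number of labels needed to solve it replicably. Here $\varepsilon$ is the target excess error and $\nu$ bounds the error of the best hypothesis in the class.

| Setting | Replicable labels | Reference |
|---|---|---|
| Passive, worst-case task, constant $\rho$ | $\tilde\Theta(q^2)$ | Bun et al. (2023) |
| **Active, worst-case task** | $\tilde\Theta(2^q/\rho^2)$ | Theorems 1 and 3 |
| Active, label requests also private | $O(q^4/\rho^2)$ | Theorem 2 |
| Active PAC learning | $\tilde O(q^3(1+\nu/\varepsilon)^3/\rho^2)$ | Theorem 5 |

All three conversions enlarge the unlabeled pool only polynomially. The lower bound is information-theoretic and uses noiseless labels.

An exponential gap remains when the marginal distribution is known exactly, unless the pool grows from $n$ to $n^{\Omega(q)}$ (Theorem 4). It also occurs in agnostic learning of point functions over a suitable family of distributions (Corollary 1). Some polynomial dependence on $\nu/\varepsilon$ in Theorem 5 is therefore necessary.

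Hira et al. also asked whether infinite classes of finite Littlestone dimension keep the gains of active learning. Corollary 2 makes any proper agnostic active learner for such a class replicable, with a label overhead that depends only polylogarithmically on the Littlestone dimension.

### 1.2 Related Work

The closest works are Hira et al. (2024), who give replicable versions of CAL and A² for finite classes, and the passive equivalences of Ghazi et al. (2021), Bun et al. (2023) and Kalavasis et al. (2023). Bun et al. also separate privacy from replicability computationally, under cryptographic assumptions. More recent work studies replicability with shared unlabeled data (Hopkins et al., 2025), passive realizable lower bounds (Larsen et al., 2026) and composition (Banihashem et al., 2026).

We use the model of private active learning of Balcan and Feldman (2013). Beimel et al. (2015) showed that, in this model, label complexity need not depend on the privacy parameters, and Lemma 4 rests on the same subsampling effect. They also introduced the stronger model in which label requests are protected.

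We borrow several techniques. Subsampling followed by correlated sampling is the route of Bun et al. (2023). Sequential testing against a shared threshold appears in Hopkins et al. (2024). Lemma 6 extends the coin lower bound of Impagliazzo et al. (2022), and Theorem 4 uses an expansion argument of a kind familiar from proof complexity. Section 5 combines committees (Seung et al., 1992), relabeling (Beimel et al., 2015), enumeration of labelings (Hopkins et al., 2022), stable lists (Ghazi et al., 2021) and exponential weights (McSherry and Talwar, 2007).

### 1.3 Organization

Section 2 gives definitions. Section 3 presents the general conversion, and Section 4 shows that it is optimal. Section 5 treats PAC learning. The appendices contain a table of symbols and all proofs.

## 2 Background

### 2.1 Active Learning Theory

Let $X$ be a countable domain and $P$ a distribution on $X\times\{0,1\}$ with marginal $D$. A *task* consists of a family $\mathcal P$ of such distributions, a countable output set, and a set $G(P)$ of valid outputs for each $P\in\mathcal P$.

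An *$(n,q)$-algorithm* receives a pool of $n$ i.i.d. examples with hidden labels and adaptively reveals at most $q$ labels. We may assume that it reveals exactly $q$ distinct labels. It has *failure probability* $\delta$ if, for every $P\in\mathcal P$, its output is valid with probability at least $1-\delta$.

For a concept class $C$, write

$$\mathrm{err}(h)=\Pr_P[h(x)\ne y],\qquad \nu(P)=\inf_{h\in C}\mathrm{err}(h),\qquad d_D(h,h')=\Pr_D[h(x)\ne h'(x)].$$

For a set $V$ of hypotheses, $DIS(V)$ is the set of points on which two members of $V$ disagree.

### 2.2 Privacy and Replicability in Learning

An algorithm $\mathcal A$ is *$(\alpha,\beta)$-private* if

$$\Pr[\mathcal A(S)\in E]\le e^\alpha\Pr[\mathcal A(S')\in E]+\beta$$

for all events $E$ and all labeled pools $S,S'$ that differ in one example. It is *transcript-private* if the same holds when the sequence of queried positions is included in the output.

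An algorithm is *$\rho$-replicable* if, for every $P\in\mathcal P$, two runs on independent pools with a shared random string $b$ agree with probability at least $1-\rho$. We also allow unshared coins. By Jensen's inequality, moving those coins into $b$ cannot lower the probability of agreement.

Throughout, $\rho,\delta\in(0,1/4]$, $\xi=\min\{\rho,\delta\}$, and $c$ is a sufficiently large absolute constant. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

**Correlated sampling.** On a countable set there is a procedure $\mathrm{CS}$ such that $\mathrm{CS}(p;b)$ has law $p$ and $\Pr_b[\mathrm{CS}(p;b)\neq \mathrm{CS}(p';b)]\le2\,\mathrm{TV}(p,p')$ (see Angel and Spinka, 2019). We apply it to nonnegative weights by normalizing them, with an arbitrary output if all weights vanish. This gives

$$\Pr_b[\mathrm{CS}(w;b)\ne \mathrm{CS}(w';b)]\le 2\,\|w-w'\|_1/\|w\|_1. \tag{1}$$

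**Subsampling.** An *array* $S$ has $n$ rows, and row $i$ holds $k_i$ i.i.d. examples. To run $\mathcal A$ on $S$, choose a uniform entry from each row and use these entries as its pool. Let $\mu_S$ be the resulting output law. Then $\mu=\mathbb E\mu_S$ is the output law of $\mathcal A$ on an i.i.d. pool.

The following lemma is a pointwise form of the fact that subsampled private algorithms generalize perfectly (Bun et al., 2023).

**Lemma 1.** *Let $\mathcal A$ be $(1,\beta)$-private, let $\sum_i1/k_i\le\gamma$, and put $\tau=\sqrt{30\gamma+4n\beta}$. Then*

$$\sum_z\mathbb E\,|\mu_S(z)-\mu(z)|\le2\tau .$$

*This holds even if different terms of the sum use different row lengths, each choice satisfying $\sum_i1/k_i\le\gamma$.*

## 3 From Private to Replicable Active Learning

### 3.1 Algorithm

A *blind run* of $\mathcal A$ answers its $q$ queries with fair coin flips. Let $U$ be the unlabeled part of an array $S$, and let $\pi_U$ be the output law of a blind run on it. For each setting of the other coins, exactly one sequence of guesses is entirely correct. Hence

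$$\Pr[\text{output is } z\text{ and all guesses are correct}\mid S]=2^{-q}\mu_S(z)\le\pi_U(z). \tag{2}$$

Blind runs cost no labels and inherit the privacy of $\mathcal A$, so their outputs can be sampled replicably. We use them as proposals for rejection sampling.

To *audit* a proposal $z$, draw a fresh array and sample a blind run on it conditioned on output $z$. Query the $q$ points that this run selected, and return 1 exactly when all its guesses were correct. If $\pi_U(z)=0$, return 0.

**Algorithm 1: GuessAndAudit**

1. Set $L=\lceil2^{q+1}\ln(20/\rho)\rceil$, $B=c\,2^q\rho^{-2}\ln^2(2^q/\rho)$ and $\Lambda=c\ln(B/\xi)$. Use arrays with $\tau\le\xi/(20L)$.
2. For $j=1,\dots,L$:
   - Draw a fresh array and set $z_j=\mathrm{CS}(\pi_U;b_j)$.
   - Draw a shared threshold $u_j$ uniformly from $[0,1]$.
   - For $m=1,2,4,\dots$, let $\hat p$ be the mean of $m$ new audits of $z_j$. Stop when $|\sqrt{\hat p}-\sqrt{u_j}|>\sqrt{\Lambda/m}$.
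   - If $\hat p>u_j$, return $z_j$.
3. If no proposal is accepted, or as soon as the total number of audits would exceed $16\Lambda B$, return the output of $\mathcal A$ on a fresh pool.

### 3.2 Theoretical Analysis

**Theorem 1.** *Suppose a task has a $(1,\beta)$-private $(n,q)$-algorithm with failure probability $\delta$, where $\beta\le(\xi/n)^c$. Then it has a $\rho$-replicable algorithm with failure probability $3\delta$, pool size $\mathrm{poly}(n/\xi)$, and label complexity*

$$\tilde O\big(\min\{2^q,n^2\}/\rho^2\big).$$

The main case follows from two lemmas, one for accuracy and one for replicability. Both are proved in Appendix B.

**Lemma 2.** *GuessAndAudit has failure probability at most $3\delta$.*

**Lemma 3.** *GuessAndAudit is $\rho$-replicable.*

### 3.3 Comparison to Passive Learning and Private Requests

The queried positions of a passive algorithm reveal nothing about its data. Transcript privacy imposes an approximate version of this property, and that is enough for a polynomial conversion.

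**Theorem 2.** *Suppose a task has a $(1,\beta)$-transcript-private $(n,q)$-algorithm with failure probability $\delta$, where $\beta\le\rho^2/(cnq^2)$. Then it has a $\rho$-replicable algorithm with failure probability $\delta+\rho$, pool size $O(n^2q^2/\rho^2)$, and label complexity $O(q^4/\rho^2)$.*

## 4 Lower Bounds for Replicable Active Learning

### 4.1 Construction

The hard distributions consist of many clusters, each carrying a $q$-bit string. A learner can tell whether two points share a cluster, so it can read one string with $q$ queries. However, two runs have no way to choose the same cluster from their unlabeled data.

Let $N=2^q$ and $K=\lceil2N^2/\rho^5\rceil$. An instance of the *cluster task* is given by

- a dimension $m=K+2h$ with $h\ge1$;
- an invertible matrix $T\in\mathbb F_2^{m\times m}$;
- strings $\sigma_1,\dots,\sigma_K\in\{0,1\}^q$.

To draw an example, choose a cluster $j\in[K]$, a position $t\in[q]$ and vectors $u,u'\in\mathbb F_2^h$ uniformly. With $\mathbf e_j$ the $j$th unit vector of $\mathbb F_2^K$, set

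$$v=T(\mathbf e_j,u,0),\qquad w=T^{-\top}(\mathbf e_j,0,u'),\qquad x=(v,w,t),\qquad y=\sigma_j(t).$$

The valid outputs are $\sigma_1,\dots,\sigma_K$. Two points $(v,w,t)$ and $(v',w',t')$ belong to the same cluster exactly when $\langle v,w'\rangle=1$.

### 4.2 Theoretical Analysis

**Theorem 3.** *Let $q\ge8$ and $\rho\le1/40$. The cluster task has the following properties.*

1. *For all $\alpha\in(0,1]$ and $\delta$, it has an $(\alpha,0)$-private algorithm with failure probability $\delta$, pool size $\mathrm{poly}(2^q/(\rho\alpha\delta))$, and $q$ labels.*
2. *For every finite $M$, a $\rho$-replicable $(M,Q)$-algorithm with failure probability $1/10$ must have $Q=\Omega(2^q/\rho^2)$. The implied constant is absolute.*

We prove the theorem through three lemmas. The first supplies privacy without additional labels.

**Lemma 4.** *Suppose a task with $N$ possible outputs has an $(n_0,q)$-algorithm with failure probability $\delta/2$. Then it has an $(\alpha,0)$-private $(n_0\lceil2N/(\alpha\delta)\rceil,q)$-algorithm with failure probability $\delta$.*

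The second shows that the behavior of an algorithm barely depends on $T$.

**Lemma 5.** *Fix $M$ and $K$, and let $T$ be uniformly random. Uniformly over $\sigma$ and over functions $g$ from labeled pools of size $M$ to $[0,1]$,*

$$\mathrm{Var}_T\big(\mathbb E[g\mid T]\big)\to0\qquad\text{as }m\to\infty.$$

As a result, active queries give no advantage over sampling the strings at random. The third lemma bounds the cost of the remaining passive problem.

**Lemma 6.** *Let $N\ge256$ and $\rho'\le1/20$. Suppose that, for every distribution $p$ on $[N]$, a $\rho'$-replicable algorithm with $Q$ samples outputs an element of the support of $p$ with probability at least $9/10$. Then $Q\ge N/(12\cdot180^2\rho'^2)$.*

The proofs are in Appendix C.

### 4.3 Known Marginals and PAC Learning

The algorithms of Hira et al. use exact masses of disagreement regions, whereas Theorem 3 relies on an unknown marginal of high dimension. A second construction gives an exponential gap with a fixed marginal on a finite domain.

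**Theorem 4.** *Fix $\alpha$ and $\delta$. For every sufficiently large multiple $r$ of 4 and every $m\ge2^r$, there is a task with a single known marginal such that*

1. *it has an $(\alpha,0)$-private $(m^3,r+1)$-algorithm with failure probability $\delta$;*
2. *every $\frac1{10}$-replicable algorithm with failure probability $\frac1{10}$ and pool size at most $m^{r/16}$ needs $\Omega(2^{r/4}/r)$ labels.*

Adding noisy points to the cluster task turns it into a learning problem.

**Corollary 1.** *For arbitrarily small $\varepsilon$, there are a class of point functions and a family $\mathcal P$ with the following properties at failure probability $1/20$. A $(1,0)$-private proper learner finds an optimal hypothesis with $O(\log\frac1\varepsilon)$ labels and pool size $\mathrm{poly}(1/\varepsilon)$. Every $\frac1{100}$-replicable learner with excess error $2\varepsilon$, proper or not, needs $\Omega(\varepsilon^{-1/5})$ labels at every finite pool size.*

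## 5 Replicable Active PAC Learning

Fix a class $C$ and a family $\mathcal P$ on which $\nu(P)\le\nu$. Put $\eta=\nu+\varepsilon\le1$ and $\kappa=\eta/\varepsilon$. Call $h$ *accurate* if $\mathrm{err}(h)\le\nu(P)+\varepsilon$. An *$\varepsilon$-learner* outputs an accurate hypothesis with probability at least $3/4$ for every $P\in\mathcal P$.

### 5.1 Algorithm

The algorithm obtains candidate hypotheses without labels and then scores them all on one dataset. Most labels in that dataset are supplied by a committee of independent runs of $\mathcal A$.

Candidates come from a *list generator*. This procedure reads unlabeled points and a shared string, and outputs a set of hypotheses. For a fixed string, let $\phi(f)$ be the probability that the set contains $f$.

We say that the generator has *size $N$* if the following holds for every $P\in\mathcal P$ and every set $F$ of outputs of $\mathcal A$ with $\mu(F)\ge3/8$. Except with probability $\xi/5$ over the shared string,

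- $\sum_f\phi(f)\le N$, and
- some $f^*$ with $\phi(f^*)\ge3/4$ is within distance $\varepsilon/4$ of a member of $F$.

**Algorithm 2: RepliCommittee**

1. Set $\lambda=\frac4\varepsilon\ln\frac{100N}\xi$, $R=\lceil(500\lambda\eta/\rho)^2\rceil$, $k=\lceil c(\kappa+\ln\frac R\xi)\rceil$, $J=\lceil3\lambda\eta\rceil$ and $I=\lceil(cJ/\rho)^2\rceil$.
2. Run the list generator $I$ times with the same shared string and fresh points. Let $\hat\phi(f)$ be the fraction of lists containing $f$.
3. Repeat $R$ times:
   - Run $\mathcal A$ independently $k$ times, and let $\bar h$ be the majority vote of the outputs.
   - Draw $\lceil k/\eta\rceil$ unlabeled points. Let $V$ consist of the outputs that disagree with $\bar h$ on at most a $14\eta$ fraction of them. If there are none, keep the first output.
   - Draw $\lceil1/\eta\rceil$ fresh points. Query those in $DIS(V)$, and give each remaining point the label on which $V$ agrees.
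4. Let $\hat\ell(f)$ be the error of $f$ on all the points labeled in the last part of step 3.
5. With fresh shared randomness, return $\mathrm{CS}(\hat w;b)$, where

$$\hat w(f)=\psi(\hat\phi(f))\,e^{-\lambda\hat\ell(f)},\qquad\psi(t)=\min\{1,2t\}^J.$$

The algorithm stops with an arbitrary output if it would make more than $112Rk$ queries in disagreement regions.

### 5.2 Theoretical Analysis

**Theorem 5.** *Let $\mathcal A$ be a $(1,\beta)$-private $\varepsilon$-learner with pool size $n$ and $q$ labels, where $\beta\le1/(cn)$. Then there is a $\rho$-replicable learner with excess error $2\varepsilon$, failure probability $\delta$, pool size $\mathrm{poly}(n,\frac1\varepsilon,\frac1\rho,\log\frac1\delta)$, and label complexity*

$$\tilde O\big(q^3(1+\nu/\varepsilon)^3/\rho^2\big).$$

The first two lemmas hold for any $\varepsilon$-learner with a list generator of size $N$. Privacy is used only in the third.

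**Lemma 7.** *With probability at least $1-\delta$, RepliCommittee outputs a hypothesis of error at most $\nu(P)+2\varepsilon$.*

**Lemma 8.** *RepliCommittee is $\rho$-replicable.*

**Lemma 9.** *Under the assumptions of Theorem 5, there is a list generator of size $O(2^q\xi^{-1}\log\frac1\xi)$ that uses $O(n^2)$ unlabeled points.*

A passive replicable learner provides another list generator, which gives the following consequence.

**Corollary 2.** *Let $C$ have VC dimension $d\ge1$ and finite Littlestone dimension $d_L$. Any proper $\varepsilon$-learner with pool size $n$ and $q$ labels, private or not, yields a $\rho$-replicable learner with excess error $2\varepsilon$, failure probability $\delta$, pool size $\mathrm{poly}(n,d_L,\frac1\varepsilon,\frac1\rho,\log\frac1\delta)$, and label complexity*

$$\tilde O\big(q\,\kappa^3d^2\log^2(2d_L/\varepsilon)/\rho^2\big).$$

The proofs are in Appendix D.

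### 5.3 Comparison to RepliCAL and ReplicA²

The algorithms of Hira et al. need a finite class and save labels when the disagreement coefficient $\Theta$ is small. Our conversion preserves a polylogarithmic label complexity whatever its cause, provided $\nu/\varepsilon$ is also polylogarithmic.

For example, applying Corollary 2 to the learner of Dasgupta et al. (2007) gives a label complexity polynomial in $\Theta$, $d$, $\kappa$, $1/\rho$ and $\log(d_L/\varepsilon)$ for every Littlestone class. For small finite classes, the specialized algorithms of Hira et al. have better exponents.

## 6 Conclusions and Future Work

In active learning, the worst-case label cost of replacing privacy by replicability is $\tilde\Theta(2^q/\rho^2)$. Lower bounds for private active learning can therefore fall exponentially short of the replicable label complexity. For realizable and low-noise PAC learning, the two label complexities are polynomially related, up to a factor of two in $\varepsilon$.

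Several questions remain. We do not know the optimal exponents in Theorems 2 and 5, or whether a pool of size $n^{\mathrm{poly}(q)}$ always removes the gap when the marginal is known. Our conversions are also not computationally efficient.

## A Symbols

| Symbol | Description |
|---|---|
| $n,q$ | Pool size and label budget of the given algorithm |
| $M,Q$ | Pool size and label budget in the lower bounds |
| $\alpha,\beta$ | Privacy parameters |
| $\rho,\delta,\xi$ | Replicability parameter, failure probability, and their minimum |
| $\mu,\mu_S$ | Output law on an i.i.d. pool and on an array $S$ |
| $\pi_U$ | Output law of a blind run |
| $\tau$ | Error bound in Lemma 1 |
| $\eta,\kappa$ | $\nu+\varepsilon$ and $1+\nu/\varepsilon$ |
| $\phi(f)$ | Probability that a list contains $f$ |
| $\ell(f)$ | Expected error under committee labels |

Other symbols are local to the section that introduces them.

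## B From Private to Replicable Active Learning

### B.1 Proof of Lemma 1

Let $a_z(s)=\Pr[\mathcal A(s)=z]$. For an i.i.d. pool $s$, let $s^{(i)}$ be $s$ with its $i$th example resampled, and define

$$r_i(z)=\mathbb E\big(a_z(s)-e\,a_z(s^{(i)})\big)_+ .$$

Privacy gives $\sum_zr_i(z)\le\beta$. These quantities do not depend on the row lengths.

Fix $z$ and a row $i$ of length $k$. Let $v_j$ be the probability of output $z$ given $S$ and given that row $i$ supplies its $j$th entry. Then $u=\mu_S(z)$ is the mean of $v_1,\dots,v_k$. Resampling the first entry replaces $v_1$ by some $v_1'$, and $u$ by $u'=u+(v_1'-v_1)/k$.

Put $g=(v_1-eu)_++(v_1'-eu)_+$. Convexity of the positive part gives $\mathbb Eg\le2r_i(z)$. Moreover,

$$|u-u'|\le\max\{v_1,v_1'\}/k\le(eu+g)/k.$$

If $g\le eu$, then $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/u\le4e^2u/k^2$, the case $u=0$ being trivial. Otherwise $(\sqrt u-\sqrt{u'})^2\le|u-u'|\le2g/k$. Hence

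$$\mathbb E(\sqrt u-\sqrt{u'})^2\le30\mu(z)/k^2+4r_i(z)/k.$$

Let $S'$ be an independent copy of $S$. The Efron–Stein inequality, summed over all entries of the array, gives

$$\mathbb E\big(\sqrt{\mu_S(z)}-\sqrt{\mu_{S'}(z)}\big)^2\le30\gamma\mu(z)+4\sum_ir_i(z)=:t(z).$$

By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E|\mu_S(z)-\mu(z)|\le\mathbb E|\mu_S(z)-\mu_{S'}(z)|\le2\sqrt{\mu(z)t(z)}.$$

Since $\sum_zt(z)\le\tau^2$, summing over $z$ and applying Cauchy–Schwarz again proves the lemma. ∎

### B.2 Proof of Lemma 2

A blind run is a run of $\mathcal A$ with independent uniform labels. It is therefore $(1,\beta)$-private as a function of the unlabeled pool. With $\pi=\mathbb E\pi_U$, Lemma 1 gives $\mathbb E\|\pi_U-\pi\|_1\le2\tau$.

Let $p_S(z)\in[0,1]$ be the probability that an audit of $z$ on $S$ returns 1, and let $p(z)=\mathbb Ep_S(z)$. By (2), $\pi_U(z)p_S(z)=2^{-q}\mu_S(z)$. Therefore

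$$\sum_z|\pi(z)p(z)-2^{-q}\mu(z)|=\sum_z\big|\mathbb E[(\pi(z)-\pi_U(z))p_S(z)]\big|\le2\tau\le2^{-q}\xi/20. \tag{3}$$

In particular, $\bar p=\sum_z\pi(z)p(z)$ lies in $2^{-q}(1\pm\xi/20)$.

Audits of $z$ are independent Bernoulli variables with mean $p(z)$. The Chernoff bound and the inequality $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$ give

$$\Pr\big[|\sqrt{\hat p}-\sqrt{p(z)}|>\sqrt{\Lambda/m}\big]\le2e^{-\Lambda}.$$

The algorithm forms at most $L(1+\log_2(16\Lambda B))$ estimates. The event $\mathcal E$ that none has such a deviation thus has probability at least $1-\xi/20$. On $\mathcal E$, every completed test correctly decides whether $u_j<p(z_j)$.

The pairs $(z_j,u_j)$ are i.i.d., with $z_j\sim\pi$. Let $j^*$ be the first index with $u_j<p(z_j)$. By (3), the probability that $j^*$ exists and $z_{j^*}$ is invalid is at most

$$\frac1{\bar p}\sum_{z\notin G(P)}\pi(z)p(z)\le\frac{\delta+\xi/20}{1-\xi/20}\le1.1\,\delta.$$

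On $\mathcal E$, any output of step 2 equals $z_{j^*}$. Step 3 fails with probability at most $\delta$. The total failure probability is at most $3\delta$. ∎

### B.3 Proof of Lemma 3

We keep the notation of B.2. The index $j^*$ fails to exist with probability at most $e^{-L\bar p}\le\rho/20$.

Let $g_j=|\sqrt{u_j}-\sqrt{p(z_j)}|$. On $\mathcal E$, test $j$ stops once $m>4\Lambda/g_j^2$, so it uses at most $16\Lambda/g_j^2$ audits.

Given $p=p(z_j)$, we have $\Pr[g_j\le t]\le4t\sqrt p+t^2$. Hence

$$\mathbb E\big[\min\{g_j^{-2},B\}\mid z_j\big]\le\int_0^B\min\{1,4\sqrt{p/s}+1/s\}\,ds\le8\sqrt{pB}+1+\ln B.$$

By Markov's and Jensen's inequalities, and the choice of $B$,

$$\Pr\Big[\sum_jg_j^{-2}\ge B\Big]\le\frac LB\big(8\sqrt{\bar pB}+1+\ln B\big)\le\frac\rho{20}.$$

A run therefore returns $z_{j^*}$ except with probability $3\rho/20$.

By (1), we have $z_j=\mathrm{CS}(\pi;b_j)$ for every $j$, except with probability $4L\tau\le\rho/5$. On that event, $z_{j^*}$ is a fixed function of $P$ and the shared randomness. Two runs thus disagree with probability at most $2(3\rho/20+\rho/5)<\rho$. ∎

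### B.4 Proof of Theorem 1

Suppose first that $2^q<n^2$. The assumption on $\beta$ allows $\tau\le\xi/(20L)$ with rows of length $\mathrm{poly}(n/\xi)$. GuessAndAudit uses $\mathrm{poly}(n/\xi)$ arrays and at most $q(16\Lambda B+1)=\tilde O(2^q/\rho^2)$ labels. Lemmas 2 and 3 complete this case.

If $2^q\ge n^2$, label an entire array with rows of length $\lceil cn/\rho^2\rceil$ and return $\mathrm{CS}(\mu_S;b)$. The output has law $\mu$. By Lemma 1 and (1), it equals $\mathrm{CS}(\mu;b)$ except with probability $4\tau\le\rho/2$. ∎

### B.5 Proof of Theorem 2

Write the transcript as $\omega=(\omega_1,\dots,\omega_{q+1})$, listing the queried positions and then the output. Each prefix is $(1,\beta)$-private. We use $\mu$ and $\mu_S$ for the probabilities of prefixes.

Draw an array with rows of length $k_2=\lceil cnq^2/\rho^2\rceil$, and put $k_1=\lceil cq^3/\rho^2\rceil\le k_2$. We generate $\omega$ one entry at a time. Given $\omega_{<t}$, let $S$ be the array with rows $\omega_1,\dots,\omega_{t-1}$ cut to their first $k_1$ entries, and query those entries. The weights $\mu_S(\omega_{<t},\cdot)$ depend on no other labels. Set

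$$\omega_t=\mathrm{CS}(\mu_S(\omega_{<t},\cdot);b_t).$$

Finally, return $\omega_{q+1}$. This uses at most $qk_1$ labels.

Define an ideal transcript by $\bar\omega_t=\mathrm{CS}(\mu(\bar\omega_{<t},\cdot);b_t)$. It has law $\mu$, and $\bar\omega_{<t}$ is independent of the array and of $b_t$. By (1), the probability that $\omega$ first differs from $\bar\omega$ at step $t$ is at most

$$2\sum_{\omega_{\le t}}\mathbb E|\mu_S(\omega_{\le t})-\mu(\omega_{\le t})|\le4\tau.$$

Here Lemma 1 is applied with $\gamma=q/k_1+n/k_2$ and with row lengths that depend on the prefix.

Our parameters give $4\tau(q+1)\le\rho/2$. Each run thus returns $\bar\omega_{q+1}$ except with probability $\rho/2$, which proves both accuracy and replicability. ∎

## C Lower Bounds for Replicable Active Learning

### C.1 Proof of Lemma 4

Split the pool into $k=\lceil2N/(\alpha\delta)\rceil$ blocks. With probability $\delta/2$, return a uniform output. Otherwise, run the given algorithm on a uniformly chosen block.

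On every pool, each output has probability at least $\delta/(2N)$. Changing one example changes this probability by at most $1/k$. The ratio of the two probabilities is at most $1+2N/(\delta k)\le e^\alpha$. ∎

### C.2 Proof of Lemma 5

The cluster indices and positions of the examples are independent of $T$. Since variance is convex, we may fix them, which also fixes the labels.

**The law of $s$ examples.** Take $s$ examples with fixed clusters $j_1,\dots,j_s$. Collect their vectors as the columns of $V,W\in\mathbb F_2^{m\times s}$. Then $V^\top W=\Gamma$, where $\Gamma_{ii'}=\mathbf 1[j_i=j_{i'}]$.

With probability $1-o(1)$, both matrices have rank $s$. Their joint law is invariant under $(V,W)\mapsto(AV,A^{-\top}W)$ for every invertible $A$.

This action is transitive on full-rank pairs with $V^\top W=\Gamma$. To see this, move $V$ to $\binom I0$, so that $W=\binom\Gamma{W_0}$. Full rank means that $W_0$ is injective on $\ker\Gamma$. The stabilizer of $V$ acts by

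$$W_0\mapsto Y_1\Gamma+Y_2W_0,$$

where $Y_1$ is arbitrary and $Y_2$ is invertible. Given another such matrix $W_0'$, choose $Y_2$ with $Y_2W_0=W_0'$ on $\ker\Gamma$. Then $W_0'-Y_2W_0$ vanishes on $\ker\Gamma$, so it equals $Y_1\Gamma$ for some $Y_1$.

Conditioned on full rank, $(V,W)$ is therefore uniform among these pairs. They form a $2^{-s^2}+o(1)$ fraction of all pairs of matrices, while rank-deficient pairs form an $o(1)$ fraction. Hence, uniformly over $[0,1]$-valued functions $f$,

$$\mathbb Ef(V,W)=2^{s^2}\,\mathbb E_{\rm unif}\big[f(V,W)\mathbf 1[V^\top W=\Gamma]\big]+o(1). \tag{4}$$

**Two pools.** Let $(V,W)$ and $(V',W')$ be pools of size $M$ with the same fixed clusters, independent given $T$. Put $\tilde g=g\cdot\mathbf 1[V^\top W=\Gamma]$. Applying (4) with $s=2M$ gives

$$\mathbb E_T\big(\mathbb E[g\mid T]\big)^2=2^{4M^2}\mathbb E_{\rm unif}\big[\tilde g(V,W)\tilde g(V',W')\mathbf 1[V^\top W'=V'^\top W=\Gamma]\big]+o(1).$$

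The last indicator imposes $2M^2$ equations over $\mathbb F_2$. It is an average of $2^{2M^2}$ functions $\pm(-1)^{\mathsf B}$, where $\mathsf B$ is bilinear in $(V,W)$ and $(V',W')$. One of these functions is the constant 1. For every other one, the matrix of $\mathsf B$ is a nonzero matrix tensored with $I_m$, so its rank is at least $m$.

Lindsey's lemma (see Chor and Goldreich, 1988) states that

$$\big|\mathbb E\,f(a)f'(a')(-1)^{\mathsf B(a,a')}\big|\le2^{-\mathrm{rank}(\mathsf B)/2}$$

for independent uniform $a,a'$ and $|f|,|f'|\le1$. The second moment is therefore $2^{2M^2}(\mathbb E_{\rm unif}\tilde g)^2+o(1)$. By (4) with $s=M$, this equals $(\mathbb Eg)^2+o(1)$. ∎

### C.3 Proof of Lemma 6

Draw $\theta_1,\dots,\theta_N$ independently. Each is 0 with probability $1/2$ and is otherwise uniform on $[0,1]$. Let $p_\theta(z)=\theta_z^2/\|\theta\|_2^2$, and let $p_0$ be uniform.

For a fixed shared string, let $f_z(\theta)$ be the probability of output $z$ under $p_\theta$. Replicability gives

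$$\mathbb E\sum_zf_z(\theta)(1-f_z(\theta))\le\rho'. \tag{5}$$

Call $z$ *pivotal* if $\|\theta_{-z}\|_2^2\ge N/12$, $f_z(\theta_{-z},0)\le1/3$, and $f_z(\theta_{-z},t)\ge2/3$ for some $t\in[0,1]$. This property does not depend on $\theta_z$. A pivotal element exists unless one of the following events occurs.

- No $z$ has $f_z(\theta)\ge2/3$. The sum in (5) then exceeds $1/3$, so this has probability at most $3\rho'\le0.15$.
- $\|\theta\|_2^2<N/12+1$. The mean is $N/6$ and the variance is at most $N/10$, so this has probability at most $0.1$.
- Some $z$ with $\theta_{-z}\ne0$ has $f_z(\theta_{-z},0)>1/3$. Correctness gives $\frac12\sum_z\mathbb E[f_z(\theta_{-z},0)\mathbf 1[\theta_{-z}\neq0]]\le0.1$, so this has probability at most $0.6$.

The expected number of pivotal elements is therefore at least $0.15$.

If $\|\theta\|_2^2$ and $\|\theta'\|_2^2$ are both at least $N/12$, then

$$\mathrm{TV}(p_\theta^Q,p_{\theta'}^Q)\le\sqrt Q\,\Big\|\frac\theta{\|\theta\|_2}-\frac{\theta'}{\|\theta'\|_2}\Big\|_2\le a\|\theta-\theta'\|_2,\qquad a=\sqrt{12Q/N}.$$

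The first inequality uses subadditivity of squared Hellinger distance. The second holds because projection onto a ball is 1-Lipschitz.

For pivotal $z$, the function $f_z(\theta_{-z},\cdot)$ thus lies in $[1/3,2/3]$ on an interval of length at least $1/(3a)$. Averaging over $\theta_z$, this element contributes at least $\frac12\cdot\frac1{3a}\cdot\frac29=\frac1{27a}$ to (5). Hence $\rho'\ge0.15/(27a)=1/(180a)$, which is the claim. ∎

### C.4 Proof of Theorem 3

**Part 1.** Take the first point of the pool. For each $t\in[q]$, find a point in its cluster with position $t$ and query it. A pool of size $1+\lceil Kq\ln(2q/\delta)\rceil$ contains all the required points with probability at least $1-\delta/2$. Now apply Lemma 4.

**Part 2.** Let $\mathcal B$ be the replicable algorithm. We may assume that $Q\le N/\rho^2$.

We build an algorithm $\mathcal B'$ for the problem of Lemma 6, with input strings $s_1,\dots,s_Q$. Using unshared coins, it draws a uniform $T$ and an unlabeled pool from the corresponding marginal. It then runs $\mathcal B$ with the shared string $b$. The $i$th distinct cluster to be queried is assigned the string $s_i$.

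Fix $\sigma$ and $b$, and let $F_T(z)$ be the probability that $\mathcal B$ outputs $z$ on the instance $(T,\sigma)$. Suppose that $s_1,\dots,s_Q$ are drawn from $\sigma_1,\dots,\sigma_K$ without replacement. Then $\mathcal B'$ simulates an instance whose strings have been uniformly permuted.

Permuting the strings is the same as replacing $T$ by $T\Pi$, where $\Pi$ permutes the first $K$ coordinates. Since $T\Pi$ is again uniform, $\mathcal B'$ outputs $z$ with probability $\mathbb E_TF_T(z)$.

Two runs with independent draws from the same $\sigma$ therefore agree with probability

$$\mathbb E_b\sum_z\big(\mathbb E_TF_T(z)\big)^2=\mathbb E_{b,T}\sum_zF_T(z)^2-\mathbb E_b\sum_z\mathrm{Var}_TF_T(z).$$

The first term is at least $1-\rho$ by replicability. By Lemma 5, we can choose $m$ so that the second is at most $\rho/2$ for every $\sigma$.

Now draw $\sigma_1,\dots,\sigma_K$ i.i.d. from any distribution $p$ on $\{0,1\}^q$. The two runs draw disjoint sets of indices except with probability $Q^2/K\le\rho/2$. Conditioned on disjointness, their inputs are independent samples from $p^Q$. Thus $\mathcal B'$ is $2\rho$-replicable.

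With probability at least $9/10$, a single run outputs some $\sigma_j$, which lies in the support of $p$. Lemma 6 with $\rho'=2\rho$ completes the proof. ∎

### C.5 Proof of Theorem 4

The domain consists of *records* $x\in[m]^r$ and *pointers* $(t,a)\in[r]\times[m]$. The marginal gives each kind mass $1/2$, spread uniformly. The pointers of a record $x$ are $(1,x_1),\dots,(r,x_r)$.

An instance specifies a label $s(t,a)$ for every pointer and a function $F:\{0,1\}^r\to\{0,1\}$. Write $s(x)$ for the string of labels of the pointers of $x$. The record $x$ has label $F(s(x))$. The valid outputs are the pairs $(u,F(u))$.

**Part 1.** Query one record and its $r$ pointers. A pool of size $O(rm\log(r/\delta))$ suffices, and there are $2^{r+1}$ outputs. For large $r$, Lemma 4 gives pool size at most $m^3$.

**Part 2.** Let $B=\lfloor2^{r/4}/2\rfloor\le m^{1/4}$, and suppose that $2rQ\le B$. Choose $s$ and $F$ uniformly, and execute the two runs one after the other.

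A run *visits* $u$ if it queries a record with $s(x)=u$. An output with an unvisited $u$ is wrong with probability $1/2$, so each run produces such an output with probability at most $1/5$. With probability at least $1-\frac1{10}-\frac25=\frac12$, the two runs therefore visit a common string. We show that this is impossible.

With probability $1-o(1)$ as $r\to\infty$, the combined pool has two properties.

- **(a)** Any two records agree in fewer than $r/4$ coordinates. The failure probability is at most $4M^22^rm^{-r/4}\le4m^{1-r/8}$.
- **(b)** For every set of $B$ pointers, fewer than $B$ records have at least $r/4$ of their pointers in the set. The failure probability is at most $\big(rm\cdot2M\cdot2^r(B/m)^{r/4}\big)^B\le(2rm^{2-r/8})^B$.

Fix such pools, the function $F$, and all coins. For the analysis, reveal pointer labels one at a time. A label is revealed when its pointer is queried, or just before a record containing that pointer is queried. At most $B$ labels are revealed, and they determine the history of both runs.

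Call a record *active* once $r/4$ of its pointer labels have been revealed. Every queried record becomes active, and by (b) fewer than $B$ records do. Order them by activation time, breaking ties by pool position.

Fix $i<i'$, and consider the moment when the $i'$th record $x'$ becomes active. The $i$th record $x$ is already determined, and exactly $3r/4$ pointer labels of $x'$ are unrevealed. By (a), at least $r/2$ of these belong to pointers that are not pointers of $x$. These labels are still independent and uniform, so $s(x')=s(x)$ with probability at most $2^{-r/2}$.

By a union bound, the runs visit a common string with probability at most $B^22^{-r/2}+o(1)\le\frac14+o(1)$. This is a contradiction, so $Q>B/(2r)$. ∎

### C.6 Proof of Corollary 1

Take the cluster task with $\rho=1/40$, and put $\varepsilon=N^{-5}$. Add the strings $z\in\{0,1\}^q$ to the domain, and let $C$ consist of their indicator functions.

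Given a cluster instance $P$, draw an example from $P$ with probability $\varepsilon$. Otherwise draw a uniform string $z$. Label it 1 with probability $\frac12+N^{-3}$ if $z$ is valid, and with probability $\frac12-N^{-2}$ if it is not.

Predicting 1 rather than 0 on a valid string lowers the error by $2(1-\varepsilon)N^{-4}$. Doing so on an invalid string raises the error by $N$ times as much. The indicator of any valid string is therefore optimal in $C$. The algorithm in Part 1 of C.4, with a polynomially larger pool, gives the private learner.

Predictions on the cluster points change the error by at most $\varepsilon$. Any hypothesis with excess error at most $2\varepsilon$ must thus predict 1 on some string, and only on valid strings.

Given a replicable learner with $Q\le N$ labels, we solve the cluster task by simulating the added strings with fair coin labels. We return the first string on which the hypothesis predicts 1. The simulation changes the law of each run by at most $QN^{-2}\le1/N$ in total variation. The resulting algorithm is $\frac1{40}$-replicable and has failure probability at most $\frac1{10}$. Theorem 3 gives $Q=\Omega(N)=\Omega(\varepsilon^{-1/5})$. ∎

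## D Replicable Active PAC Learning

### D.1 Proof of Lemma 7

**Regular committees.** Call a committee *regular* if at least $2k/3$ of its $k$ outputs are accurate, all accurate outputs are kept, and all kept outputs are within distance $28\eta$ of $\bar h$.

The first condition fails with probability at most $e^{-k/72}$, by Hoeffding's inequality. When it holds, every mistake of $\bar h$ is shared by at least $k/6$ accurate outputs. Hence $\mathrm{err}(\bar h)\le6\eta$, and accurate outputs are within distance $7\eta$ of $\bar h$. By Chernoff bounds, the other two conditions then fail with probability at most $ke^{-k}$. All $R$ committees are thus regular except with probability $\xi/100$.

From now on we condition on this event. The rounds remain i.i.d. Each disagreement region has mass at most $28k\eta$, so the expected number of queries in these regions is at most $56Rk$. The query limit is exceeded with probability at most $e^{-56Rk/3}\le\xi/100$, and we analyze the algorithm without it.

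**The committee loss.** Let $W_V$ be the set of examples on which every member of $V$ errs. Relabeling flips exactly these labels. Put $\omega=\mathbb E_VP(W_V)$, and note that $P(W_V)\le\eta$.

Let $\ell_V(f)$ be the error of $f$ under relabeling by $V$, and let $\ell(f)=\mathbb E_V\ell_V(f)$. Then

$$\ell(f)+\omega=\mathrm{err}(f)+2\,\mathbb E_V\Pr_P[(x,y)\in W_V,\ f(x)=y]\ \ge\ \mathrm{err}(f). \tag{6}$$

Let $\mu^+$ be $\mu$ conditioned on accuracy, and put $a(x,y)=\Pr_{h\sim\mu^+}[h(x)\ne y]$. Then $\mathbb E_Pa\le\eta$. A committee is regular with probability at least $1/2$, so with $k'=\lceil2k/3\rceil$ we have $\Pr_V[(x,y)\in W_V]\le2a(x,y)^{k'}$.

For $f\sim\mu^+$, the term added to $\mathrm{err}(f)$ in (6) therefore has mean at most

$$4\,\mathbb E_P[a^{k'}(1-a)]\le4\eta/k'\le\varepsilon/8.$$

Here we used $a^{k'-1}(1-a)\le1/k'$ and $k\ge48\kappa$. By Markov's inequality, the set $F$ of outputs of $\mathcal A$ with $\ell(f)+\omega\le\nu(P)+5\varepsilon/4$ has $\mu(F)\ge3/8$.

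Fix a shared string for which the list generator meets its guarantee for $F$, and let $f^*$ be the resulting hypothesis. Define

$$\ell_0=\ell(f^*)+\varepsilon/2,\qquad H=\{f:\phi(f)\ge1/8,\ \ell(f)\le\ell_0\},\qquad w^*=e^{-\lambda\ell(f^*)}.$$

Since $\ell$ is 1-Lipschitz in $d_D$, we have $\ell_0+\omega\le\nu(P)+2\varepsilon$. Thus $\ell_0\le2\eta$, and by (6) every member of $H$ has the required error.

**Lower tails of the loss.** By (6), $\ell_V(f)\le\mathrm{err}(f)+\eta\le\ell(f)+2\eta$. The empirical loss $Y$ of $f$ in one round consequently satisfies $\mathbb EY^2\le(\ell(f)+3\eta)^2$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get, for every $t\ge0$,

$$\mathbb Ee^{-t\hat\ell(f)}\le\exp\Big(-t\ell(f)+\frac{t^2(\ell(f)+3\eta)^2}{2R}\Big). \tag{7}$$

If $\ell(f)>\ell_0$, take $t=\lambda\ell_0/\ell(f)\le\lambda$. Then $t(\ell(f)+3\eta)\le5\lambda\eta$, and so $\mathbb Ee^{-\lambda\hat\ell(f)}\le2e^{-\lambda\ell_0}$.

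**Weight outside $H$.** Every $f$ satisfies $\mathbb E\psi(\hat\phi(f))\le2\phi(f)$. Rarely listed hypotheses satisfy a stronger bound.

The moment $\mathbb E\hat\phi(f)^J$ is the probability that $J$ lists, chosen with replacement from the $I$ lists, all contain $f$. Each choice repeats an earlier one with probability at most $J/I\le1/8$. So if $\phi(f)<1/8$, then

$$\mathbb E\psi(\hat\phi(f))\le2^J\phi(f)\big(\phi(f)+J/I\big)^{J-1}\le4\phi(f)2^{-J}.$$

The estimates $\hat\phi$ and $\hat\ell$ are independent, and $2^{-J}\le e^{-2\lambda\eta}\le e^{-\lambda\ell_0}$. Therefore

$$\mathbb E\sum_{f\notin H}\hat w(f)\le8Ne^{-\lambda\ell_0}=\frac{8\xi}{100}\,e^{-\lambda\varepsilon/4}w^*. \tag{8}$$

**Weight of $f^*$.** We have $\hat\phi(f^*)\ge1/2$ except with probability $e^{-I/8}\le\xi/100$.

The values $\ell_V(f^*)$ lie in $[0,4\eta]$. Apply Hoeffding's inequality to their average, and Bernstein's inequality to the examples given the committees, each with deviation $\varepsilon/8$. This gives

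$$\Pr[\hat\ell(f^*)>\ell(f^*)+\varepsilon/4]\le2e^{-R/(600\kappa^2)}\le\xi/100.$$

Outside these two events, $\hat w(f^*)\ge e^{-\lambda\varepsilon/4}w^*$. By (8), the output lies outside $H$ with probability at most $10\xi/100$ in total. Adding the failure probabilities of the generator, the committees and the query limit gives less than $\delta$. ∎

### D.2 Proof of Lemma 8

We keep the conditioning and notation of D.1. Define ideal weights by $w(f)=\psi(\phi(f))e^{-\lambda\ell(f)}$ on $H$, and $w(f)=0$ elsewhere. They are the same for both runs, and $\|w\|_1\ge w^*$.

Fix $f\in H$. Put $Y=e^{-\lambda(\hat\ell(f)-\ell(f))}$ and $s=5\lambda\eta/\sqrt R\le\rho/100$. Jensen's inequality gives $\mathbb EY\ge1$, and (7) with $t=2\lambda$ gives $\mathbb EY^2\le e^{2s^2}$. Hence

$$\mathbb E|Y-1|\le\sqrt{e^{2s^2}-1}\le\rho/50.$$

The ratio $\min\{1,2\hat\phi(f)\}/\min\{1,2\phi(f)\}$ lies between 1 and $\hat\phi(f)/\phi(f)$. Since $\phi(f)\ge1/8$,

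$$\mathbb E\Big|\frac{\psi(\hat\phi(f))}{\psi(\phi(f))}-1\Big|\le\mathbb Ee^{8J|\hat\phi(f)-\phi(f)|}-1\le\int_0^\infty16J\,e^{8Jt-2It^2}dt\le\frac\rho{100}.$$

The middle step uses Hoeffding's inequality.

By independence, $\mathbb E|\hat w(f)-w(f)|\le\rho\,w(f)/30$. Together with (8), this gives $\mathbb E\|\hat w-w\|_1\le\rho\|w\|_1/20$.

By (1), each run outputs $\mathrm{CS}(w;b)$ except with probability $\rho/10$. The generator, the committees and the query limits of the two runs fail with total probability at most $\xi/5+4\xi/100$. The runs therefore disagree with probability less than $\rho$. ∎

### D.3 Proof of Lemma 9

Use an array with rows of length $O(n)$, so that $\tau\le1/64$. The shared string assigns an independent rate-one exponential variable $E_f$ to every hypothesis $f$. With $s=8\ln(10/\xi)$, output

$$\{f:E_f\le s\,2^q\pi_U(f)\}.$$

The expected size of this list is at most $s2^q$. By Markov's inequality, $\sum_f\phi(f)\le N:=10s2^q/\xi$ except with probability $\xi/10$.

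Call $f$ *steady* if $\mu_S(f)\ge\mu(f)/2$ with probability at least $3/4$. Since $\mathbb E\mu_S=\mu$, Lemma 1 gives

$$\sum_f\mathbb E(\mu(f)-\mu_S(f))_+\le\tau.$$

Every $f$ that is not steady contributes at least $\mu(f)/8$ to this sum. The steady members of $F$ thus have mass at least $3/8-8\tau\ge1/4$.

Except with probability $e^{-s/8}=\xi/10$, some steady $f^*\in F$ has $E_{f^*}\le s\mu(f^*)/2$. By (2), $f^*$ is listed whenever $\mu_S(f^*)\ge\mu(f^*)/2$. Hence $\phi(f^*)\ge3/4$. ∎

### D.4 Proof of Theorem 5

RepliCommittee makes at most

$$Rk(q+112)=\tilde O\big(q\,\kappa^3\log^2N/\rho^2\big) \tag{9}$$

queries. It uses $O(Rk(n+1/\eta))$ points, together with $I$ calls to the generator. By Lemma 9, each call takes $O(n^2)$ points and $\log N=O(q+\log\frac1\xi)$. Lemmas 7 and 8 complete the proof. ∎

### D.5 Proof of Corollary 2

We use the following known result (Ghazi et al., 2021; Bun et al., 2023). A class of Littlestone dimension $d_L$ has a passive realizable learner that is $\frac1{100}$-replicable, has error at most $\varepsilon/4$ with probability $\frac{99}{100}$, and uses $m_0=\mathrm{poly}(d_L,1/\varepsilon)$ examples.

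The shared string supplies $s=\lceil\log_2(5/\xi)\rceil$ seeds for this learner. The generator draws $m_0$ unlabeled points and lists the outputs for every seed and every labeling realized by $C$. By Sauer's lemma, the list has at most $N=s(m_0+1)^d$ members.

Fix any $f_0\in F$. It belongs to $C$ because $\mathcal A$ is proper. Call a seed *good* if, on data labeled by $f_0$, some output within distance $\varepsilon/4$ of $f_0$ has probability at least $3/4$. By Markov's inequality, a seed fails to be good with probability at most $\frac4{100}+\frac4{300}<\frac12$.

Some seed is therefore good except with probability $\xi/5$, and it provides $f^*$. The generator thus has size $N$. The corollary follows from Lemmas 7 and 8 and from (9). ∎
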